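\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{dsfont}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\allowdisplaybreaks

\newcommand{\PP}{\mathds{P}}
\newcommand{\EE}{\mathds{E}}
\newcommand{\ind}[1]{\mathds{1}\{#1\}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\defset}{\mathcal{I}}
\newcommand{\ldeg}{\mathtt{l}}
\newcommand{\rdeg}{\mathtt{r}}
\newcommand{\Dec}{\mathsf{D}}
\newcommand{\pmd}{P_{\mathsf{MD}}}
\newcommand{\ndd}{N_{\mathsf{DD}}}
\newcommand{\cdd}{C_{\mathsf{DD}}}
\newcommand{\sm}{\setminus}

\begin{document}

\title{Definite Defective Detection Does Not Reach the Counting Bound on Any Pooling Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
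\maketitle

\begin{abstract}
A converse for definite defective (DD) detection in noiseless non-adaptive group testing is established, with no assumption on the pooling graph. There is an absolute constant $c>0$ such that, at every sufficiently small prevalence $\delta$, $m$ tests identify with certainty at most $(1-c)m/\log_2(1/\delta)$ defective items on average. Hence no design allows DD, or any other detector without false alarms, to reach the counting bound, which is attainable when false alarms are merely unlikely. It is also shown that ensemble averages do not bound the performance of general graphs: under a limit on the pool size, graphs with short cycles can outperform every ensemble. As an application, the upper bound $1/k$ on the capacity of almost $k$-disjunct codes is lowered by a constant factor for large $k$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In group testing \cite{dorfman,survey}, the definite defective (DD) algorithm \cite{ABJ14} reports exactly those items that the test outcomes prove to be defective. It has the smallest misdetection (MD) probability among all detectors with zero false alarm (FA) probability, so its limits play the role of a zero-undetected-error capacity \cite{TAS20}. Ben Yacoub, Liva, Paolini and Chiani \cite{BLPC25} computed its average MD probability over pooling graph ensembles with given degree distributions. This raises the question of how well DD can perform on the best graph.

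At prevalence $\delta$, the counting bound asks for about $\log_2(1/\delta)$ tests per identified defective, which corresponds to rate $1$. This rate is attainable if false alarms only need to have vanishing probability \cite{optimal,MS25}. DD attains rate $\ln 2$ on near-constant column weight designs \cite{JAS19}. It is known to be suboptimal in the sparse regime on those designs and on Bernoulli designs \cite{Ald17,CGHL20}, and it has recently been analyzed on algebraic designs \cite{TS26}. For arbitrary designs, the only converses that we are aware of are those valid for all detectors, and they leave rate $1$ open. More is known for combinatorial orthogonal matching pursuit (COMP), where a correlation inequality shows that cycles can only increase the mean number of false alarms \cite{MT11,Ald20}. That argument does not carry over. DD needs just one pool per defective to be free of other candidates, and the mean number of candidates may be dominated by rare events.

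In this paper, we prove that the rate of DD is bounded away from $1$, uniformly over all pooling graphs (Theorem~\ref{thm:main}). Certainty therefore costs a constant factor in the number of tests, for every design. We first determine the best rate of the ensembles and show that, under a limit on the pool size, short cycles can improve on it. We then treat arbitrary graphs by an entropy argument that makes no reference to their structure. The proof gives no useful numerical value for the gap, and it does not decide whether the optimal rate is $\ln 2$.

\section{Preliminaries}\label{sec:prel}

\subsection{Main Definitions}
A population of $n$ items is examined with $m$ tests, and $\xi=m/n$. Each item belongs to the defective set $\defset$ independently with probability $\delta$. We denote by $\pmd$ the MD probability of DD, averaged over the items, and by $\ndd=n\delta(1-\pmd)$ the mean number of detected defectives. The rate of a pooling graph $G$ and the capacity of DD detection are
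\[
R(G,\delta)=\frac{\ndd}{m}\log_2\frac1\delta,\qquad
\cdd=\limsup_{\delta\to0}\,\sup_G R(G,\delta).
\]
The supremum is over all finite pooling graphs.

\smallskip

\textit{Notation}: Entropies are in nats, $h$ is the binary entropy function, and $L=\ln(1/\delta)$. We use two standard consequences of the chain rule. First, if $A_1,A_2$ are independent and $W$ is a function of them, then
\begin{equation}\label{eq:pair}
I(A_1;A_2|W)=H(W|A_1)+H(W|A_2)-H(W).
\end{equation}
Second, $I(A_1;A_2|W)$ does not increase when a function of $(A_1,W)$, or of $(A_2,W)$, is added to the conditioning.

\smallskip

\textit{Pooling Graphs}: In the bipartite graph $G=(\cV,\cC,\cE)$, the left nodes $\cV$ are the items and the right nodes $\cC$ are the tests. We write $\cN(\cdot)$ for the neighborhood of a node or of a set of nodes, and $\rdeg_j$ for the degree of test $j$. The outcome is the set $Y=\cN(\defset)$ of positive tests. A test is \emph{tree-like} if the nodes within distance $3$ of it induce a tree. In the ensembles of \cite{BLPC25}, the mean fraction of tests that are not tree-like vanishes as $n\to\infty$ with the degree distributions fixed.

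\smallskip

\textit{DD Detection Algorithm}: Given any $V\subseteq\cC$, call item $i$ a \emph{candidate} if $\cN(i)\subseteq V$. Let $\Dec(V)$ be the set of items that are the only candidate in some test. COMP outputs the candidates for $Y$, and DD outputs $\Dec(Y)$. If $i\notin\Dec(Y)$, then the candidates other than $i$ also produce the outcome $Y$. A detector with zero FA probability can thus only report items of $\Dec(Y)$. Shrinking $V$ creates no new candidates, so
\begin{equation}\label{eq:mono}
i\in\Dec(Y),\ \ \cN(i)\subseteq V\subseteq Y\quad\Longrightarrow\quad i\in\Dec(V).
\end{equation}
Moreover, $|\Dec(V)|\le m$ for every $V$.

\section{Ensembles and Graphs with Short Cycles}\label{sec:ens}
In this section, we derive the best rate of tree-like graphs and compare it with that of a structured design. Let
\[
\rho(\nu)=\nu\log_2\frac{1}{1-e^{-\nu}}.
\]
This function increases on $(0,\ln2]$, and its maximum over $\nu>0$ is $\rho(\ln2)=\ln2$. The first lemma serves as a benchmark. Its converse part adapts the counting argument of \cite{MT11}.

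\begin{lemma}[Rate of tree-like graphs]\label{lem:tree}
Let $0<\nu\le\ln2$. If all right degrees are at most $\nu/\delta$ and a fraction $\beta$ of the tests is not tree-like, then, uniformly in $G$ as $\delta\to0$,
\[
R(G,\delta)\le\rho(\nu)+\beta\log_2(1/\delta)+o(1).
\]
With no degree limit, the same holds with $\ln2$ in place of $\rho(\nu)$. Regular ensembles approach these rates.
\end{lemma}
\begin{proof}
Let $\pi_i=\prod_{j\in\cN(i)}(1-(1-\delta)^{\rdeg_j-1})$, and call item $i$ weak if $\pi_i\ge\delta L^3$. Consider a tree-like test with $N$ weak items. For each of them, consider the event that all its other tests contain some other defective. These events are independent of each other and of the states of the items in the test, and each has probability at least $\delta L^3$. The test therefore identifies a weak item with probability at most
\[
N\delta(1-\delta L^3)^{N-1}\le L^{-3}.
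\]
Weak items thus contribute at most $m(L^{-3}+\beta)$ to $\ndd$. Items that are tested individually contribute at most $\delta m$.

Let $n'$ be the number of remaining items, and let $x_j=\delta(\rdeg_j-1)$. Summing $\ln(1/\pi_i)$ over these items gives
\[
\delta n'(L-3\ln L)\le\sum_{j:\,\rdeg_j\ge2}(x_j+\delta)\ln\frac1{1-e^{-x_j}}.
\]
Each term is $\rho(x_j)\ln2+O(\delta L)$, which proves both bounds.

For the direct part, fix $\zeta>0$ and take $\rdeg=\lfloor\nu/\delta\rfloor$ and $\ldeg=\lceil-(1+\zeta)L/\ln(1-e^{-\nu})\rceil$. As $n\to\infty$, the average of $\pmd$ over the $(\ldeg,\rdeg)$-regular ensemble tends to
\[
\bigl(1-[(1-\delta)(1-a)]^{\rdeg-1}\bigr)^{\ldeg},\quad a=\bigl(1-(1-\delta)^{\rdeg-1}\bigr)^{\ldeg-1}.
\]
This vanishes as $\delta\to0$, because $a=o(\delta)$. Since $\xi=\ldeg/\rdeg$, the rate tends to $\rho(\nu)/(1+\zeta)$.
\end{proof}

In the next construction, a block of tests is reserved for each bundle of items, as in SAFFRON \cite{saffron}. The items that compete within a pool are placed in the same bundles, so that they all face the same interference.

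\begin{lemma}[Gain from short cycles]\label{lem:cycles}
For every sufficiently small $\nu>0$, and all $\delta$ small enough in terms of $\nu$, there is a graph with right degrees at most $\nu/\delta$ and $R(G,\delta)\ge\rho(\nu)+\nu/100$.
\end{lemma}
\begin{proof}
The function $\omega(a)=(a+1)\ln(a+1)-a\ln a$ is increasing. Its mean under the Poisson law of mean $2$ is $1.6696\ldots<1.68$. Fix a rational $p\in(0,\nu/2)$, an integer $M\ge1/p$, a number $\zeta>0$ and a large integer $d$. Let $\mu=h(p)-1.68p$, which is positive for small $\nu$.

Form $M^d$ cells of $\lfloor2/(M\delta)\rfloor$ items each, indexed by $\{1,\dots,M\}^d$, and test each cell as one pool. Give each of the $dM^{d-1}$ axis-parallel lines its own $t$ tests, where $t\sim(1+\zeta)L/(d\mu)$ and $pt$ is an integer. In each line through its cell, every item independently joins $pt$ tests chosen uniformly at random. There are $O(L)$ tests, so by the Chernoff bound the degree limit holds with probability $1-o(1)$.

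A given defective is the only one in its cell with probability at least $1-2/M$. Let $a_1,\dots,a_d$ be the numbers of defectives in the other cells of its $d$ lines. They are independent and asymptotically Poisson with mean below $2$. For $d$ large and $\delta$ small, we thus have $\sum_l\omega(a_l)\le1.68d$ with probability at least $1-\zeta$. On these two events, any other item of the cell is a candidate with probability at most
\[
\prod_{l=1}^d\binom{(a_l+1)pt}{pt}\binom{t}{pt}^{-1}\le(t+1)^de^{-dt\mu}=o(\delta).
\]
Some graph that meets the degree limit therefore has $\pmd\le2/M+\zeta+o(1)$. Its rate satisfies
\[
R(G,\delta)\ln2\ge2\mu\,\frac{1-2/M-\zeta}{1+\zeta}-o(1).
\]
As $M\to\infty$, $\zeta\to0$ and $p\to\nu/2$, the main term tends to
\[
2h(\nu/2)-1.68\nu=\nu\ln(1/\nu)+(\ln2-0.68)\nu+O(\nu^2).
\]
Since $\rho(\nu)\ln2=\nu\ln(1/\nu)+O(\nu^2)$ and $\ln2-0.68>0.013$, the claim follows.
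\end{proof}

\section{Analysis for Arbitrary Pooling Graphs}\label{sec:general}
In this section, we prove that $\cdd<1$. We split the defectives into independent groups and erase a few test outcomes. At rate $1$, property \eqref{eq:mono} forces a small group to leave a constant share of its tests ambiguous. Two such groups must then be ambiguous on some common tests, which makes them dependent given the outcome. We show that this dependence cannot be present for all group sizes. The idea of comparing noise with erasures appears in \cite{Sam16}.

Give each item an independent Poisson process of marks on $[0,1]$ with rate $\lambda=-\ln(1-\delta)$, and let $\defset$ be the set of marked items. For an interval $T\subseteq[0,1]$, let $\defset_T$ be the set of items with a mark in $T$. We call $Y_T=\cN(\defset_T)$ a \emph{group outcome of intensity} $|T|$. Outcomes of disjoint intervals are independent, and their union has the law of a group outcome with the summed intensity. With $\nu_j=\lambda\rdeg_j$,
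\begin{equation}\label{eq:marg}
\PP(j\in Y_T)=1-e^{-\nu_j|T|}.
\end{equation}

\begin{lemma}[Information that survives thinning]\label{lem:thin}
Let $L>1$. Let $V$ be a function of $Y_T$ and of randomness independent of the marks in $T$, such that $Y_T\subseteq V\subseteq Y$. Then
\[
I(Y_T;V)\ge|T|\,\ndd\,(L-\ln L)-m/L.
\]
\end{lemma}
\begin{proof}
Given $\defset$, each defective lies in $\defset_T$ with probability $(1-e^{-\lambda|T|})/(1-e^{-\lambda})\ge|T|$. By \eqref{eq:mono}, the variable $Z=|\defset_T\cap\Dec(V)|$ has mean at least $|T|\ndd$. Let $t=L-\ln L$. Under the product of the laws of $\defset_T$ and $V$, the mean of $e^{tZ}$ is at most $(1+\delta e^t)^m\le e^{m/L}$. The variational formula for relative entropy gives $I(\defset_T;V)\ge t\,\EE Z-m/L$. Finally, $I(\defset_T;V)=I(Y_T;V)$.
\end{proof}

Taking $T=[0,1]$ gives the counting bound $\cdd\le1$. \emph{For the rest of this section we assume, for a contradiction, that $\cdd=1$.} Fix a sequence of graphs and prevalences with $\delta\to0$ and $R(G,\delta)\to1$. All limits and $o(\cdot)$ terms refer to this sequence. For $T$ and $V$ as in Lemma~\ref{lem:thin},
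\begin{equation}\label{eq:P}
I(Y_T;V)\ge|T|\,m\ln2-o(m).
\end{equation}
In particular, $\sum_jh(e^{-\nu_j})\ge H(Y)\ge m\ln2-o(m)$. Hence all but $o(m)$ tests satisfy
\begin{equation}\label{eq:load}
1/2\le\nu_j\le1.
\end{equation}
We drop the other tests from all sets under consideration. This preserves \eqref{eq:P}, since any $V$ can be extended by $Y$ on the dropped tests, which carry $o(m)$ entropy. From now on \eqref{eq:load} holds for every test, and DD enters only through \eqref{eq:P}.

\subsection{Erasure Sensitivity}
Let $U=(U_j)_{j\in\cC}$ be independent uniform variables on $[0,1]$, independent of the marks. The set of tests erased at level $x$ is $E_x=\{j:U_j<x\}$. For independent group outcomes $A$ and $B$, define
\begin{align*}
\Phi_{A,B}(x)&=\tfrac1m H\bigl(A\sm(B\cup E_x)\,\big|\,B,U\bigr),\\
b_j^x&=\PP\bigl(j\in A\,\big|\,A\sm(B\cup E_x\cup\{j\}),B,U\bigr).
\end{align*}
Note that $b_j^x$ does not depend on $U_j$. For random variables $f_j$, we write
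\[
\av{f}=\frac1m\sum_j\EE[\ind{j\notin B}f_j].
\]
Differentiating with respect to the erasure probability of each test in turn gives the usual identity for extrinsic information \cite{AKtB04},
\begin{equation}\label{eq:exit}
-\Phi_{A,B}'(x)=\av{h(b^x)}.
\end{equation}
The right side lies in $[0,\ln2]$. It is non-decreasing in $x$, because conditioning reduces entropy. Thus $\Phi_{A,B}$ is concave.

Let $F(s,x)=\Phi_{A,B}(x)$ when $A$ and $B$ have intensities $s$ and $1-s$. Throughout, $s$ ranges over $\{1,\frac12,\frac14,\dots\}$. Passing to a subsequence, we may assume that $F(s,x)$ converges for all such $s$ and all rational $x\in[0,1]$. For rational $x\in(0,1]$, define the \emph{erasure sensitivity}
\[
g(s,x)=\lim\frac{F(s,0)-F(s,x)}{sx}.
\]
For $s\le1/2$, let $A_1=Y_{[0,s]}$, $A_2=Y_{(s,2s]}$ and $B=Y_{(2s,1]}$. The dependence between the two small groups is measured by
\[
J(s,x)=\tfrac1m I\bigl(A_1;A_2\,\big|\,(A_1\cup A_2)\sm(B\cup E_x),B,U\bigr).
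\]

\begin{lemma}[Monotonicity of the sensitivity]\label{lem:g}
The function $g$ takes values in $[0,\ln2]$ and is non-decreasing in both arguments. Moreover, $F(s,0)\to s\ln2$ and, for $s\le1/2$,
\begin{equation}\label{eq:J}
\lim J(s,x)=2sx\,\bigl(g(2s,x)-g(s,x)\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Let $A=Y_{[0,s]}$ and $B'=Y_{(s,1]}$, so that $mF(s,0)=H(Y|B')$. By independence,
\[
I(A;Y)\le H(Y|B')\le m\ln2-I(B';Y).
\]
Applying \eqref{eq:P} on both sides gives $F(s,0)\to s\ln2$. Identity \eqref{eq:pair}, applied conditionally on $(B,U)$, gives
\[
J(s,x)=2F(s,x)-F(2s,x).
\]
This yields \eqref{eq:J}. Since $J\ge0$, the function $g$ is non-decreasing in $s$. It is non-decreasing in $x$ by concavity. Finally, \eqref{eq:exit} gives $0\le g(s,x)\le g(1,x)\le\ln2$.
\end{proof}

\subsection{Ambiguous Tests}
We now fix some constants. Let $\epsilon=e^{-100}$ and
\begin{align*}
\psi(b)&=h((1-\epsilon)b)-(1-\epsilon)h(b),\\
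\varphi(a,b)&=(1-b)h(a)+(1-a)h(b)-h((1-a)(1-b)).
\end{align*}
We have $\psi\ge0$ and $\psi(1)>100\epsilon$. Choose $\kappa\in(0,\epsilon]$ such that $\psi\ge100\epsilon$ on $[1-\kappa,1]$. A probability is called \emph{ambiguous} if it lies in $[\kappa,1-\kappa]$.

By \eqref{eq:pair}, $\varphi(a,b)$ is the mutual information of two independent bits with means $a,b$, given their OR. It is positive on $(0,1)^2$, so its minimum $\varphi_0$ over ambiguous $a,b$ is positive. Fix a rational $\eta$ with $0<\eta\le\kappa\varphi_0/4000$.

Let $g_*=\inf g$. By Lemma~\ref{lem:g}, we can choose $s_0\le1/2$ and a rational $u\in(0,1/2]$ such that
\begin{equation}\label{eq:flat}
g_*\le g(s,x)\le g_*+\eta\quad\text{for } s\le s_0,\ x\le2u.
\end{equation}
A pair $(s,\gamma)$ is \emph{admissible} if $s\le s_0$, $\gamma$ is rational, and
\[
h(s)/\eta\le\gamma\le u/2.
\]
In the next two lemmas, an admissible pair is fixed and $A_1,A_2,B$ are as in the definition of $J$. The symbols $\Phi$, $b^x$ and $\av{\cdot}$ refer to the pair $(A_1,B)$. The conclusions hold for all sufficiently late members of the sequence.

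\begin{lemma}[Stable ambiguity]\label{lem:amb}
We have
\begin{align}
\av{h(b^u)-h(b^\gamma)}&\le5\eta s,\label{eq:stable}\\
\av{\ind{b^u\text{ is ambiguous}}}&\ge s/12.\label{eq:amb}
\end{align}
\end{lemma}
\begin{proof}
Let $B'=A_2\cup B$. Let $A'\subseteq A_1$ be any random set such that $(A',U)$ is independent of $(A_2,B)$. Then
\begin{multline}\label{eq:compare}
0\le H(A'\sm B|B,U)-H(A'\sm B'|B',U)\\
\le m\,s\,h(s)\le m\,\eta s\gamma.
\end{multline}
Indeed, both entropies are unchanged if we condition on $(A_2,B,U)$. Their difference is then at most $H(A'\cap A_2|A_2)$. By \eqref{eq:marg} and \eqref{eq:load}, a test lies in each of $A'$ and $A_2$ with probability at most $s\le1/2$, which gives \eqref{eq:compare}.

Taking $A'=A_1\sm E_x$ gives $0\le\Phi(x)-F(s,x)\le\eta s\gamma$ for all $x$. By \eqref{eq:exit}, concavity and \eqref{eq:flat},
\begin{align*}
\av{h(b^\gamma)}&\ge\frac{\Phi(0)-\Phi(\gamma)}{\gamma}\ge s(g_*-\eta)-o(1),\\
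\av{h(b^u)}&\le\frac{\Phi(u)-\Phi(2u)}{u}\le s(g_*+3\eta)+o(1).
\end{align*}
This proves \eqref{eq:stable}. Since $g_*\le\ln2$, it also gives
\begin{equation}\label{eq:hb}
\av{h(b^u)}\le s.
\end{equation}

For \eqref{eq:amb}, let $Q$ contain each element of $E_u$ independently with probability $\epsilon$. Take $A'=A_1\sm Q$ and $V=A'\cup B'$. Since $B'\subseteq V\subseteq Y$, inequality \eqref{eq:P} gives
\[
H(A'\sm B'|B',U)\le H(V)-I(B';V)\le sm\ln2+o(m).
\]
Here $s\ln2=F(s,0)+o(1)$ and $F(s,0)\le\Phi(0)$. By \eqref{eq:compare},
\begin{equation}\label{eq:upper}
\tfrac1mH(A'\sm B|B,U)\le\Phi(0)+\eta s\gamma+o(1).
\end{equation}

To bound the same entropy from below, write it as
\[
H(A'\sm B|B,U,Q)+I(Q;A'\sm B|B,U).
\]
The set $Q$ has the law of $E_{\epsilon u}$, so the first term is $m\Phi(\epsilon u)$. By \eqref{eq:exit} and \eqref{eq:hb}, it is at least $m(\Phi(0)-\epsilon us)$.

For the second term, condition on $B$, $U$ and the set $A_1\sm(B\cup E_u)$, which can be read from $A'\sm B$. The indicators $\ind{j\in Q}$, $j\in E_u$, remain independent with mean $\epsilon$. For $j\in E_u\sm B$, the conditional mutual information between $\ind{j\in Q}$ and $\ind{j\in A'}$ is $\psi(b_j^u)$. Mutual information is superadditive over independent inputs, so the second term is at least $mu\av{\psi(b^u)}$.

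Comparing with \eqref{eq:upper}, we obtain
\[
\av{\psi(b^u)}\le\epsilon s+\eta s/2+o(1)\le2\epsilon s.
\]
Hence $\av{\ind{b^u>1-\kappa}}\le s/50$. Since $h(b)\ge100b$ for $b<\kappa$, inequality \eqref{eq:hb} gives $\av{b^u\ind{b^u<\kappa}}\le s/100$. Finally, \eqref{eq:marg} and \eqref{eq:load} give
\[
\av{b^u}\ge e^{-1}(1-e^{-s/2})\ge s/8.
\]
The ambiguous values thus contribute at least $s/8-3s/100>s/12$ to $\av{b^u}$, which proves \eqref{eq:amb}.
\end{proof}

\begin{lemma}[Dependence between two groups]\label{lem:dep}
We have
\[
J(s,\gamma)\ge\varphi_0us^2/450.
\]
\end{lemma}
\begin{proof}
Let $\Omega=\cC\sm(B\cup E_\gamma)$ and $W=(A_1\cup A_2)\cap\Omega$. Write $b_{lj}^x$ for the posterior probability $b_j^x$ defined from the pair $(A_l,B)$, $l=1,2$. We reveal the two group outcomes in two steps. First reveal
\[
\cO=\bigl(B,\,U,\,A_1\sm(B\cup E_u),\,A_2\sm(B\cup E_u)\bigr).
\]
This determines the set
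\[
K=\{j\in\Omega\cap E_u:\ b_{1j}^u\text{ and }b_{2j}^u\text{ are ambiguous}\}.
\]
Then reveal both outcomes on $\Omega\sm K$, and denote all the revealed data by $\cO'$. Each step shows a known part of $A_1$ and a known part of $A_2$. Therefore $A_1,A_2$ are independent given $\cO$ and given $\cO'$, and their mutual information given $W$ does not increase. By \eqref{eq:pair},
\begin{multline}\label{eq:three}
mJ(s,\gamma)\ge H(W|A_2,\cO')+H(W|A_1,\cO')\\-H(W|\cO').
\end{multline}

Given $\cO'$, the set $W$ is known outside $K$. Thus
\begin{align*}
H(W|\cO')&\le H(W\cap K|\cO)\\
&\le\EE\sum_{j\in K}h\bigl((1-b_{1j}^u)(1-b_{2j}^u)\bigr).
\end{align*}
Given $(A_2,\cO')$, observing $W$ amounts to observing $A_1$ on $K\sm A_2$. We apply the chain rule and condition each coordinate of $A_1$ on all its other coordinates in $\Omega$. This gives
\[
H(W|A_2,\cO')\ge\EE\sum_{j\in K\sm A_2}h(b_{1j}^\gamma).
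\]
For $j\in\Omega\cap E_u$, let
\[
\Delta_{lj}=h(b_{lj}^u)-\EE[h(b_{lj}^\gamma)|\cO].
\]
This is a function of $(A_l,B,U)$. It is non-negative by Jensen's inequality, since $\EE[b_{lj}^\gamma|\cO]=b_{lj}^u$. Independence given $\cO$ yields
\[
H(W|A_2,\cO')\ge\EE\sum_{j\in K}(1-b_{2j}^u)\bigl(h(b_{1j}^u)-\Delta_{1j}\bigr).
\]
The same holds with the two groups exchanged. Substituting into \eqref{eq:three} and using symmetry,
\begin{equation}\label{eq:K}
mJ(s,\gamma)\ge\varphi_0\,\EE|K|-2\,\EE\sum_{j\in K}\Delta_{1j}.
\end{equation}

Let $q_j=\PP(b_{1j}^u\text{ is ambiguous}\,|\,B,U)$, which does not depend on $U_j$. Given $(B,U)$, the two groups are independent and identically distributed. By the Cauchy--Schwarz inequality and \eqref{eq:amb},
\[
\EE|K|=m(u-\gamma)\av{q^2}\ge m(u-\gamma)s^2/144.
\]
Markov's inequality gives $q_j\le\PP(j\in A_1)/\kappa\le s/\kappa$. To bound the last sum in \eqref{eq:K}, we keep only the condition that $b_{2j}^u$ is ambiguous and average over $A_2$. By \eqref{eq:stable},
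\begin{align*}
\EE\sum_{j\in K}\Delta_{1j}&\le\frac s\kappa\,\EE\sum_{j\in\Omega\cap E_u}\Delta_{1j}\\
&=\frac s\kappa\,m(u-\gamma)\av{h(b^u)-h(b^\gamma)}\\
&\le m(u-\gamma)\,5\eta s^2/\kappa.
\end{align*}
Since $u-\gamma\ge u/2$ and $\eta\le\kappa\varphi_0/4000$, inequality \eqref{eq:K} gives
\[
J(s,\gamma)\ge\frac{\varphi_0us^2}{2}\Bigl(\frac1{144}-\frac1{400}\Bigr)=\frac{\varphi_0us^2}{450}.\qedhere
\]
\end{proof}

\subsection{Misdetection Probability}

\begin{theorem}[Converse for all pooling graphs]\label{thm:main}
We have $\ln2\le\cdd<1$. In particular, there are absolute constants $c,\delta_0>0$ with the following property. For every $\delta\le\delta_0$ and every pooling graph, any detector with zero FA probability has MD probability at least
\[
1-(1-c)\,\frac{\xi}{\delta\log_2(1/\delta)}.
\]
\end{theorem}
\begin{proof}
The lower bound on $\cdd$ is in Lemma~\ref{lem:tree}. Suppose that $\cdd=1$, and let
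\[
s^{(l)}=2^{-l},\qquad\gamma^{(l)}=(l+1)2^{-l}/\eta.
\]
Since $h(2^{-l})\le(l+1)2^{-l}$, these pairs are admissible for all large $l$. By \eqref{eq:J} and Lemma~\ref{lem:dep},
\[
g(s^{(l-1)},\gamma^{(l)})-g(s^{(l)},\gamma^{(l)})\ge\frac{\varphi_0u\eta}{900\,(l+1)}.
\]
By Lemma~\ref{lem:g}, the first term is at most $g(s^{(l-1)},\gamma^{(l-1)})$. The sequence $g(s^{(l)},\gamma^{(l)})$ therefore decreases by at least a constant multiple of $1/(l+1)$ at each step. This is impossible, because it lies in $[0,\ln2]$ and the harmonic series diverges. Hence $\cdd<1$.

The last statement holds for any $0<c<1-\cdd$, because a detector with zero FA probability reports a subset of $\Dec(Y)$.
\end{proof}

\section{Examples of Application}\label{sec:examples}
We first transfer Theorem~\ref{thm:main} to a defective set $S$ drawn uniformly among the sets of size $k\ge2$. Let $\alpha$ be the mean fraction of $S$ found by DD. Put $\delta=(1-k^{-1/3})k/n$, and let $N$ be an independent binomial variable with parameters $n,\delta$. When $N\le k$, generate $\defset$ as a uniform $N$-subset of $S$. By \eqref{eq:mono}, an item of $\defset$ that is found from $\cN(S)$ is also found from $\cN(\defset)$. Chebyshev's inequality gives
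\[
\ndd\ge\alpha\,\EE[N\ind{N\le k}]\ge\alpha k(1-k^{-1/3})^2.
\]
Hence, for every graph and whenever $k/n\le\delta_0$,
\begin{equation}\label{eq:fixedk}
(1-c)\,m\ge\alpha\,(1-k^{-1/3})^2\,k\log_2(n/k).
\end{equation}

\textit{Sparse Regime}: Let $k\sim n^\theta$. For $0<\theta\le\ln2/(1+\ln2)$, exact recovery is possible with $(1+o(1))k\log_2(n/k)$ tests \cite{optimal}. For every $\theta\in(0,1)$, the same number of tests suffices to return almost all of $S$, with no false alarm with high probability \cite{MS25}. Both tasks require $\alpha\to1$ if DD is used. By \eqref{eq:fixedk}, DD then needs a constant factor more tests on every design, including spatially coupled and algebraic ones.

\smallskip

\textit{Almost Disjunct Codes}: For fixed $k$, let $C(k)$ be the largest limiting value of $(\log_2n)/m$, as $m\to\infty$, for which COMP can recover $S$ with probability tending to $1$. D'yachkov et al.\ \cite{DVPS15} proved that $C(k)\le1/k$, and that $C(k)\ge(\ln2-o(1))/k$ as $k\to\infty$. Given such a design, split the items into $k^2$ nearly equal parts and add one test for each part. When COMP succeeds, DD finds every defective that is the only one in its part, so $\alpha\ge1-1/k-o(1)$. Letting $m\to\infty$ in \eqref{eq:fixedk}, we obtain
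\[
C(k)\le(1-c/2)/k\quad\text{for all sufficiently large }k.
\]

\section{Conclusions}\label{sec:conc}
The rate of DD detection was shown to be bounded away from the counting bound, uniformly over all pooling graphs. This separates detection with no false alarms from detection with a vanishing probability of false alarms. Tree-like graphs attain at most $\ln2$, while graphs with short cycles can outperform them when the pool size is limited. The exact value of $\cdd$ in $[\ln2,1)$ remains open.

\end{document}
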